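# One observed site per cycle: accuracy of a truncated ensemble Kalman filter for the Lorenz 96 model with targeting or periodic forcing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how few observations an ensemble Kalman filter needs to track the Lorenz 96 model with $J$ sites. The filter is the perturbed observation method with at least $J+4$ members, additive inflation at the noise level, multiplicative inflation above an explicit threshold, and a truncation of the ensemble mean and spread. For observation noise of variance $r^2$, we prove that the mean squared error at step $n$ is at most $C\theta^n+Cr^2$, with $\theta<1$ and $C$ independent of $r$. This holds for every initial ensemble and every true trajectory in the absorbing ball, in two settings.

In the first, only the site of largest forecast variance is observed at each cycle, and the bounded forcing and the observation interval are arbitrary. In the second, one fixed site is observed sufficiently often (three sites if $3\mid J$). Here the forcing is periodic in time and is either generic or a constant plus an arbitrarily small, sufficiently fast sinusoid. For one fixed site and for every second site, we also show that the $O(r^2)$ bound fails on a particular trajectory if the observed–unobserved covariances are discarded. This last result assumes $J\ge8$, forcing at least $15/2$, positive deterministic inflation and frequent observations.

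## 1. Introduction

The ensemble Kalman filter (EnKF) estimates the state of a chaotic system from noisy measurements of a few of its components. It corrects the other components through the sample covariances between observed and unobserved variables. This transfer of information is what allows it to work with sparse observation networks. We call a filter accurate if its long-time mean squared error is of the order of the noise variance.

Accuracy of the EnKF with full observations goes back to Kelly, Law and Stuart [1]. With partial observations, the global results for nonlinear systems [2, 3, 4] need observations so rich that the dynamics damps the unobserved error. For the Lorenz 96 model, Law et al. [5] verified this property when two of every three sites are observed. In this regime the cross-covariances are dispensable: Takeda [4] obtains bounds of the same form whether they are kept or projected away.

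Weaker conditions of observability type suffice for linear models [6, 7, 8]. They also suffice for hyperbolic systems when the filter starts near the truth, as shown by González-Tokman and Hunt [9]. For the Lorenz 96 model, Paulin et al. [10] used time derivatives at three adjacent sites to study the concentration of the exact posterior. These results do not give a global error bound for an EnKF on a sparsely observed Lorenz 96 model.

Takeda [4] found numerically that cross-covariances improve the estimate when every second site is observed, and raised two problems. One is to prove an error bound for such sparse networks. The other is to prove an error bound for observations that adapt to the current instability, a strategy studied numerically in [5, 11].

We treat both problems for the perturbed observation (PO) method [12], with inflation and with a truncation of the mean and the spread. Throughout, the ensemble has at least $J+4$ members and satisfies the explicit condition (2.4). Our contributions are as follows.

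1. **One targeted site.** If only the site of largest forecast variance is observed, as proposed by Lorenz and Emanuel [11], the filter is accurate from every initial ensemble. This holds for every dimension, every observation interval and every bounded continuous forcing, including $F=8$ (Theorem 3.4).
2. **One fixed site.** The same bound holds for every fixed network if $3\nmid J$, and for every network meeting all residue classes modulo $3$ otherwise. This covers a single site for $J=40$, and every second site for all even $J$. Observations must be frequent. The forcing must be a generic periodic function, or a constant plus a fast sinusoid of any nonzero amplitude (Theorem 3.5). Exactly constant forcing is not covered.
3. **The cross-covariances are necessary.** Suppose that $J\ge8$, $F\ge15/2$, the deterministic inflation is positive and observations are frequent. For one fixed site, and for every second site, the filter with the covariance projection is not accurate on a spatially uniform trajectory (Theorem 3.7).

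The filter is never restarted. When it is far from the truth, the sampling error in its gain multiplies a large innovation, and this moves the mean next to the truth with a probability that stays positive as $r\to0$. Near the truth, multiplicative inflation contracts the error in the metric of the ensemble covariance.

Several tools come from earlier work. Majda and Tong [6] used this metric together with inflation for linear models. Our determinant estimate for targeting adapts the information-gain argument for greedy sampling [13]. That generic inputs distinguish all distinguishable states is due to Sontag [14] and Sussmann [15], and fast oscillating inputs are a classical device of control theory. We prove the versions that we need.

Section 2 defines the model and the filter. Section 3 contains the results, and Section 4 discusses their limits. The lemmas are proved in the appendices.

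## 2. Nonlinear data assimilation problem and algorithm

### 2.1. Notations

We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $\preceq$ for the order on symmetric matrices. The standard basis is $(\phi_j)$, the vector of ones is $\mathbf 1$, and $B(\rho)$ is the closed ball of radius $\rho$ about the origin.

An ensemble $V=[v^{(k)}]_{k=1}^m\in\mathbb R^{J\times m}$ has mean $\overline v$, perturbation $dV=[v^{(k)}-\overline v]_{k=1}^m$ and covariance $\operatorname{Cov}(V)=dV\,dV^\top/(m-1)$. Positive constants $C,c$ may change from line to line. They never depend on the noise level, the time step or the initial data.

### 2.2. State space model

Let $J\ge4$, with site indices taken modulo $J$, and let $F$ be a bounded continuous real function. The Lorenz 96 model is

$$
\frac{du}{dt}=\mathcal B(u)-u+F(t)\mathbf 1,\qquad \mathcal B(u)^j=(u^{j+1}-u^{j-2})u^{j-1}. \tag{2.1}
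$$

Define the matrix $S$ by $(Su)^j=u^{j+1}-u^{j-2}$. Then

$$
\mathcal B(u+s\mathbf 1)=\mathcal B(u)+sSu\qquad(s\in\mathbb R). \tag{2.2}
$$

Put $\rho=\sqrt{2J}\sup|F|$. Since $u\cdot\mathcal B(u)=0$, every ball $B(\rho')$ with $\rho'\ge\rho$ is forward invariant.

For an observation interval $\tau>0$, let $\Psi_{n,n'}$ be the solution map from time $n\tau$ to time $n'\tau$, and put $\Psi_n=\Psi_{n-1,n}$. By Gronwall's inequality there is $\Lambda\ge1$ such that, on $B(\rho+2)$ and for all $n$,

$$
|D\Psi_n|,\ |(D\Psi_n)^{-1}|,\ |D^2\Psi_n|\le\Lambda,\qquad |\Psi_n(v)-\Psi_n(u)|\ge\Lambda^{-1}|v-u|. \tag{2.3}
$$

The true trajectory and the data are

$$
u_n=\Psi_n(u_{n-1}),\quad u_0\in B(\rho),\qquad y_n=H_nu_n+\xi_n,\quad \xi_n\sim\mathcal N(0,r^2I_{N_y}).
$$

The matrix $H_n$ selects $N_y$ distinct sites, and $\Pi_n=H_n^\top H_n$.

**Definition 2.1.** We consider two kinds of observations.

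- For the *targeted observation*, $N_y=1$ and $H_n=\phi_i^\top$. Here $i$ is the first index maximizing the diagonal entry $(\widehat P_n)_{ii}$ of the forecast covariance defined below.
- For a *fixed network*, $H_n=H$ selects a fixed nonempty set of sites. The network is *admissible* if this set meets every residue class modulo $\gcd(3,J)$.

Three adjacent sites are always admissible. So is the $1/2$-pattern $\{1,3,\dots,J-1\}$ for even $J$. A single site is admissible when $3\nmid J$.

### 2.3. The ensemble Kalman filter

Fix an ensemble size $m$, a multiplicative inflation factor $\lambda>1$, an additive inflation parameter $\alpha=ar$ with $a\ge0$, and a level $L\ge1$. The *truncation* of an ensemble replaces $\overline v$ by its nearest point in $B(\rho+1)$ and multiplies $dV$ by $\min\{1,Lr/|dV|_F\}$.

**Definition 2.2 (Truncated PO method).** Let $V_0$ be the truncation of any given ensemble. For $n\ge1$, perform the following steps.

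(I) *Prediction.* Put $V_n'=[\Psi_n(v^{(k)}_{n-1})]_{k=1}^m$ and

$$
\widehat v_n^{(k)}=\overline{v'_n}+\lambda\big(v_n'^{(k)}-\overline{v'_n}\big)+r\eta_n^{(k)},\qquad \eta_n^{(k)}\sim\mathcal N(0,I_J).
$$

(II) *Analysis.* Put $\widehat P_n=\operatorname{Cov}(\widehat V_n)$ and $\widehat P_n^\alpha=\widehat P_n+\alpha^2I_J$. With $\xi_n^{(k)}\sim\mathcal N(0,r^2I_{N_y})$, set

$$
K_n=\widehat P_n^\alpha H_n^\top(H_n\widehat P_n^\alpha H_n^\top+r^2I)^{-1},\qquad
\widetilde v_n^{(k)}=\widehat v_n^{(k)}+K_n\big(y_n+\xi_n^{(k)}-H_n\widehat v_n^{(k)}\big).
$$

(III) *Truncation.* Let $V_n$ be the truncation of $\widetilde V_n$.

All noises are independent. We write $\mathcal F_n$ for the $\sigma$-algebra that they generate up to step $n$.

Step (III) takes the place of the assumption in [4] that the ensemble stays bounded. It is a stronger intervention than the projection onto a ball in [3], because it also limits the spread. A spread limit is combined with added noise, for optimization, in [16].

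We always assume

$$
m\ge J+4,\qquad \lambda^2>\Big(1+\frac1{m-J-3}\Big)^{J+N_y}. \tag{2.4}
$$

This condition does not involve the dynamics. Any $\lambda>1$ is allowed for large $m$. For example, $J=40$, $N_y=1$, $m=300$ and $\lambda=1.1$ satisfy it.

## 3. Error analysis

Define

$$
\delta_n^{(k)}=v_n^{(k)}-u_n,\qquad e_n=\overline v_n-u_n,\qquad d_n=\Psi_n(\overline v_{n-1})-u_n,\qquad M_n=D\Psi_n(u_{n-1}),
$$

and let $\widetilde e_n$ be the error of the mean before truncation. Then $|e_n|,|d_n|\le2\rho+1$ and $|\delta_n^{(k)}|\le|e_n|+Lr$.

We measure the spread in units of $r$. Let $N=m-1$, and let the columns of $O\in\mathbb R^{m\times N}$ be an orthonormal basis of $\mathbf 1^\perp$. Put $X_n=r^{-1}dV_nO$, and define $\widehat X_n$ and $\widetilde X_n$ likewise. The matrices $W_n=[\eta_n^{(k)}]O$ and $\Xi_n=r^{-1}[\xi_n^{(k)}]O$ have independent standard Gaussian entries. They are independent of $\xi_n$ and of the averages $\overline\eta_n,\overline\xi_n$ over $k$. Steps (II) and (III) give

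$$
\begin{gathered}
Q_n=N^{-1}\widehat X_n\widehat X_n^\top+a^2I,\qquad K_n=Q_nH_n^\top(H_nQ_nH_n^\top+I)^{-1},\\
G_n=I-K_nH_n=(I+Q_n\Pi_n)^{-1},\\
\widetilde X_n=G_n\widehat X_n+K_n\Xi_n,\qquad X_n=c_n\widetilde X_n,\qquad c_n=\min\{1,L/|\widetilde X_n|_F\}.
\end{gathered} \tag{3.1}
$$

Suppose that $Lr\le1$, so that the members of $V_{n-1}$ lie in $B(\rho+2)$. The matrix $\widehat X_n-W_n$ is $\mathcal F_{n-1}$-measurable, and (2.3) gives

$$
|\widehat X_n-W_n|_F\le\lambda\Lambda L,\qquad |\widehat X_n-W_n-\lambda M_nX_{n-1}|_F\le C(|e_{n-1}|+r). \tag{3.2}
$$

For the mean it gives

$$
\begin{gathered}
\widetilde e_n=G_n(d_n+b_n+r\overline\eta_n)+K_n(\xi_n+\overline\xi_n),\\
|b_n|\le\Lambda Lr,\qquad |d_n|\le\Lambda|e_{n-1}|,\qquad |d_n-M_ne_{n-1}|\le\Lambda|e_{n-1}|^2,
\end{gathered} \tag{3.3}
$$

where $b_n=\overline{v_n'}-\Psi_n(\overline v_{n-1})$. Put $Z_n=\Lambda L+|\overline\eta_n|+|\xi_n+\overline\xi_n|/r$, whose law does not depend on $r$. Then

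$$
|\widetilde e_n-G_nd_n|\le(1+|K_n|)\,rZ_n,\qquad |K_n|\le|Q_n|\le C(1+|W_n|^2). \tag{3.4}
$$

The projection onto $B(\rho+1)$ is nonexpansive and fixes $u_n\in B(\rho)$ and $u_n+d_n$. Hence

$$
|e_n|\le|\widetilde e_n|,\qquad |e_n-d_n|\le|\widetilde e_n-d_n|,\qquad |e_n-\widetilde e_n|\le(|\widetilde e_n|-1)_+. \tag{3.5}
$$

### 3.1. Error bound under an observability condition

Put $\|d\|=|Hd|$ for a fixed network, and $\|d\|=\max_i|d^i|$ for the targeted observation. We call the model *observable* if there are $\ell\in\mathbb N$ and $\kappa>0$ such that

$$
\sum_{j=1}^\ell\|\Psi_{n,n+j}(v)-\Psi_{n,n+j}(u)\|\ge\kappa|v-u|\qquad\text{for all }n\ge0,\ u,v\in B(\rho+1). \tag{3.6}
$$

This condition requires no decay of the unobserved error.

**Theorem 3.1 (Error bound of the truncated PO method).** Assume (2.4) and (3.6). There is $L_0$ such that, for every $L\ge L_0$, there are $C>0$ and $\theta\in(0,1)$ with

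$$
\mathbb E\big[|\delta_n^{(k)}|^2\big]\le C\theta^n|e_0|^2+Cr^2 \tag{3.7}
$$

for all $r>0$, all $u_0\in B(\rho)$, all initial ensembles, all $n\ge0$ and $k=1,\dots,m$.

The proof rests on two lemmas, proved in Appendix B. The first gives contraction in a neighborhood of the truth whose size does not depend on $r$.

**Lemma 3.2.** Assume (2.4) and (3.6). For every sufficiently large $L$ there are $T\ge\ell$, $\varepsilon_0\in(0,1]$ and $r_0>0$ such that, for $r\le r_0$,

$$
\mathbb E\big[|e_{n+T}|^2\mid\mathcal F_n\big]\le\tfrac12|e_n|^2+Cr^2\qquad\text{on }\{|e_n|\le\varepsilon_0\}.
$$

The second shows that sampling error brings the filter into this neighborhood.

**Lemma 3.3.** Assume (3.6). For all $L\ge1$, $T\ge\ell$ and $\varepsilon_0>0$ there are $p,r_0>0$ such that, for $r\le r_0$,

$$
\mathbb P\big(|e_{n+T}|\le\varepsilon_0/2\mid\mathcal F_n\big)\ge p\qquad\text{on }\{|e_n|>\varepsilon_0\}.
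$$

*Proof of Theorem 3.1.* Take $r_0\le1/L$ small enough for both lemmas. For $r>r_0$, the claim follows from $|\delta_n^{(k)}|\le2\rho+1+Lr\le Cr$.

For $r\le r_0$, put $U_n=\min\{|e_n|^2,\varepsilon_0^2\}$. The lemmas give

$$
\mathbb E[U_{n+T}\mid\mathcal F_n]\le\theta_0U_n+Cr^2,\qquad\theta_0=\max\{\tfrac12,1-\tfrac34p\}<1.
$$

By (3.3)–(3.5), $\mathbb EU_j\le C(|e_0|^2+r^2)$ for $0\le j<T$. Iteration yields $\mathbb EU_n\le C\theta_0^{n/T}|e_0|^2+Cr^2$. Since $|e_n|^2\le(2\rho+1)^2\varepsilon_0^{-2}U_n$, this proves (3.7) with $\theta=\theta_0^{1/T}$. ∎

### 3.2. Error bound with one targeted site

**Theorem 3.4 (Targeted observation).** Let $J\ge4$, let $F$ be bounded and continuous, and let $\tau>0$ be arbitrary. Use the targeted observation and assume (2.4) with $N_y=1$. Then the conclusion of Theorem 3.1 holds.

*Proof.* By (2.3), condition (3.6) holds with $\ell=1$ and $\kappa=(\Lambda\sqrt J)^{-1}$. ∎

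**Remark 3.1.** The work specific to targeting is in Lemma B.1, which shows that observing the largest variance controls the whole covariance. The proof of Theorem 3.4 uses only (2.3) and the invariance of $B(\rho)$ and $B(\rho+1)$. It therefore applies to every finite-dimensional model with these properties.

### 3.3. Error bound with a fixed sparse network

**Theorem 3.5 (Fixed network).** Let $J\ge4$ and let $H$ be an admissible fixed network. There is a nonzero polynomial $\mathcal P$ in finitely many variables, depending only on $J$ and $H$, with the following property. Suppose that one of these conditions holds:

- **(F1)** $F(t)=F_0+F_1\cos\omega t$, where $F_1\ne0$ and $\omega$ exceeds a threshold $\omega_0(J,F_0,F_1)$.
- **(F2)** $F$ is smooth and periodic, and $\mathcal P(F,F',F'',\dots)$ is not identically zero.

Then there is $\tau_0>0$, depending on $J$, $H$ and $F$, such that (3.6) holds for every $\tau\in(0,\tau_0]$. For these $\tau$, and under (2.4), the conclusion of Theorem 3.1 holds.

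Condition (F2) excludes only the solutions of one algebraic differential equation. It holds on an open dense set of smooth functions of any given period.

To compare two trajectories, write the second one as $u+hw$ with a constant $h$. Then

$$
\frac{dw}{dt}=D\mathcal B(u)w+h\mathcal B(w)-w=\big(D\mathcal B(u+hw/2)-I\big)w. \tag{3.8}
$$

For $h=0$ this is the tangent equation. Consider the compact set

$$
\Sigma=\{(u,w,h):\ u,\,u+hw\in B(\rho+1),\ |w|=1,\ h\ge0\}.
$$

**Lemma 3.6.** Let $H$ be admissible. One can choose $\omega_0$ and $\mathcal P$ so that the following holds under (F1) or (F2), where $T_F$ is a period of $F$. If a solution of (2.1) and (3.8) starts in $\Sigma$ at time $t_0$, then $Hw$ does not vanish identically on $[t_0,t_0+2T_F]$.

The proof is in Appendix B. By (2.2), a modulation of the forcing acts on the error through the matrix $S$. Under (F1), the $k$th harmonic of the observed error is proportional to $HS^kw$ at leading order. These quantities determine $w$.

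*Proof of Theorem 3.5.* By Lemma 3.6, continuous dependence and the compactness of $[0,T_F]\times\Sigma$, there is $\kappa>0$ such that

$$
\max_{t_0\le t\le t_0+2T_F}|Hw(t)|\ge2\kappa
$$

for all data in $\Sigma$. By periodicity this holds for every $t_0$.

These functions $w$ are uniformly Lipschitz on $[t_0,t_0+3T_F]$. For small $\tau$, it follows that $|Hw(t_0+j\tau)|\ge\kappa$ for some $1\le j\le\ell:=\lceil2T_F/\tau\rceil$. Taking $t_0=n\tau$, $h=|v-u|$ and $w(t_0)=(v-u)/h$ gives (3.6). ∎

### 3.4. Loss of accuracy with the covariance projection

The *projected method* replaces $\widehat P_n^\alpha$ in Definition 2.2 by $\Pi\widehat P_n^\alpha\Pi$, as in [2, 4]. Formula (3.3), the first bound in (3.4), and (3.5) remain valid with $G_n=I-K_nH$. Now $|K_n|\le1$. The matrix $G_n$ is the identity on $\ker\Pi$, and it maps $\operatorname{ran}\Pi$ into itself with norm at most $(1+a^2)^{-1}$.

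**Theorem 3.7 (Failure of the projected method).** Let $J\ge8$ and $a>0$, and let $F\ge15/2$ be bounded and continuous. Let the network be a single site, or the $1/2$-pattern with $J$ even. Take $u_0=\frac{15}2\mathbf 1$. For every sufficiently small $\tau$, all $m\ge2$, $\lambda$ and $L$, and any initial ensembles, the projected method satisfies

$$
\lim_{r\to0}\ \frac1{r^2}\limsup_{n\to\infty}\frac1m\sum_{k=1}^m\mathbb E\big[|\delta_n^{(k)}|^2\big]=\infty.
$$

The proof uses an expanding cone, constructed in Appendix B.

**Lemma 3.8.** In the setting of Theorem 3.7, there are a cone $\mathcal K$, a seminorm $|\cdot|_1$ and $c>0$ with the following properties. We have $|x|\le C|x|_1$ on $\mathcal K$, and the interior of $\mathcal K$ contains a nonzero $x_*\in\ker\Pi$. Moreover, if $x\in\mathcal K$ and $|y|\le c|x|_1$, then

$$
G_nM_nx+y\in\mathcal K,\qquad|G_nM_nx+y|_1\ge(1+c)|x|_1.
$$

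*Proof of Theorem 3.7.* Keep $c$ as in Lemma 3.8. Choose $\varepsilon\le1/\Lambda$ so that $\Lambda|x|^2\le\frac c2|x|_1$ for all $x\in\mathcal K$ with $|x|\le\varepsilon$. By (3.3)–(3.5),

$$
|e_j-G_jM_je_{j-1}|\le\Lambda|e_{j-1}|^2+4rZ_j\qquad\text{if }|e_{j-1}|\le\varepsilon. \tag{3.9}
$$

By Markov's inequality and a union bound, there is $R$ such that

$$
\mathcal E_n=\big\{4Z_{n+j}\le\tfrac c2R(1+c)^{j-1}\text{ for all }j\ge1\big\}
$$

has probability at least $1/2$. This event is independent of $\mathcal F_n$.

Suppose that the theorem fails. Since $|e_j|^2\le m^{-1}\sum_k|\delta_j^{(k)}|^2$, there are a constant $A$ and arbitrarily small $r$ such that $\mathbb E|e_j|^2\le Ar^2$ for all large $j$. Fix such an $r$ and a large $n$.

With probability at least $1/2$, we have $|e_{n-1}|\le\sqrt{2A}\,r$. Independently of this, for a constant $R'$ to be chosen, the event

$$
|\xi_n+\overline\xi_n|\le r,\qquad|\overline\eta_n-R'x_*|\le1
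$$

has a probability $p>0$ that does not depend on $r$. When both events occur, (3.3) and $G_nx_*=x_*$ give $|\widetilde e_n-rR'x_*|\le Cr$, with $C$ independent of $R'$. Fix $R'$ large. For small $r$ we then have $e_n=\widetilde e_n\in\mathcal K$ and $|e_n|_1\ge Rr$.

If $\mathcal E_n$ also occurs, Lemma 3.8 and (3.9) show that $e_{n+j}\in\mathcal K$ and $|e_{n+j}|_1\ge(1+c)^jRr$ until $|e_{n+j}|$ exceeds $\varepsilon$. This happens within $C\log(1/r)$ steps. Hence

$$
\frac{p\varepsilon^2}4\le\sum_{0\le j\le C\log(1/r)}\mathbb E|e_{n+j}|^2\le CAr^2\log(1/r),
$$

which is false for small $r$. ∎

**Corollary 3.9.** Let $J\ge8$, let $a>0$, and assume (2.4). Use the $1/2$-pattern with $J$ even, or a single site with $3\nmid J$. Let $F(t)=8+F_1\cos\omega t$ with $0<|F_1|\le1/2$. Take $\omega$ large, then $\tau$ small, then $L$ large. For $u_0=\frac{15}2\mathbf 1$, the ratio of the long-time (limsup) mean squared errors of the non-projected and projected methods tends to zero as $r\to0$.

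*Proof.* Combine Theorems 3.5 and 3.7. ∎

## 4. Conclusions

With more members than sites, suitable inflation and truncation, the PO method tracks the Lorenz 96 model at the noise level from one scalar measurement per cycle. The site may be targeted, for any bounded continuous forcing and any observation interval. It may also be fixed, if $3\nmid J$, the forcing satisfies (F1) or (F2), and observations are frequent. In the setting of Corollary 3.9, the bound holds for all trajectories with the cross-covariances and fails without them.

Our constants are not quantitative. In particular, the probability in Lemma 3.3 may be extremely small, and $C$ may grow rapidly with $J$. We do not know whether the limit on the spread can be removed. For sparse fixed networks and exactly constant forcing, Theorem 3.1 shows that it is enough to verify the deterministic condition (3.6). We have not verified it in that case.

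## Appendix A. Matrix calculations

For $A\in\mathbb R^{J\times N}$ of rank $J$, put

$$
\nu(z,A)=z^\top(AA^\top)^{-1}z=\min\{|w|^2:Aw=z\}.
$$

Then $\nu(Gz,GA)=\nu(z,A)$ for every invertible $G$. This invariance is why the non-symmetry of the Kalman update causes no difficulty below.

**Lemma A.1.** Let $N\ge J+3$ and $z\ne0$.

(i) Let $A$ have rank $J$, let $b\in\mathbb R^J$, and let $g\in\mathbb R^N$ be standard Gaussian. Almost surely $A+bg^\top$ has rank $J$, and $\nu(z,A+bg^\top)\le\zeta\,\nu(z,A)$. Here the law of $\zeta$ depends only on $N-J$, and

$$
\mathbb E\zeta=1+\frac1{N-J-2},\qquad\mathbb E\zeta^{5/4}<\infty.
$$

(ii) If $W$ has independent standard Gaussian entries, then $\|\nu(z,A+W)\|_{L^{5/4}}\le C|z|^2$ uniformly over all $A\in\mathbb R^{J\times N}$.

*Proof.* (i) Let $w\perp\ker A$ solve $Aw=z$, and let $g_0$ be the projection of $g$ onto $\ker A$. The vector $w'=w-(g\cdot w)g_0/|g_0|^2$ satisfies $Aw'=z$ and $g\cdot w'=0$. Thus $(A+bg^\top)w'=z$. This works for every $z$, so the rank is $J$. Moreover,

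$$
\zeta:=\frac{|w'|^2}{|w|^2}=1+\frac{(g\cdot w/|w|)^2}{|g_0|^2}.
$$

In the last fraction, the numerator and denominator are independent $\chi^2$ variables with $1$ and $N-J\ge3$ degrees of freedom. The moment claims follow.

(ii) After a rotation, $z=|z|\phi_1$. Then $|z|^2/\nu$ is the squared distance from the first row of $A+W$ to the span of the other rows. Given those rows, it is noncentral $\chi^2$ with $N-J+1\ge4$ degrees of freedom. It stochastically dominates a central $\chi^2_4$ variable, whose negative moments of order less than $2$ are finite. ∎

**Lemma A.2.** If $H$ is admissible and $HS^kw=0$ for $0\le k<J$, then $w=0$. This holds over every field of characteristic zero.

*Proof.* The claim is a rank condition on an integer matrix, so we may work over $\mathbb C$. The solutions form an $S$-invariant subspace. It therefore suffices to show that $H$ annihilates no eigenvector of $S$.

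The Fourier modes $(q^j)_j$, with $q^J=1$, have eigenvalues $q-q^{-2}$. Suppose that $q\ne q'$ give the same eigenvalue. Dividing the equation by $q-q'$ gives $q^2q'^2=-(q+q')$. Thus $|q+q'|=1$, so $q'=\gamma q$ for a primitive cube root of unity $\gamma$. Substitution gives $q^4\gamma^2=q\gamma^2$, whence $q^3=q'^3=1$.

Every eigenvector is therefore a multiple of one Fourier mode or, when $3\mid J$, a $3$-periodic vector. Neither kind can vanish on an admissible network. ∎

**Lemma A.3.** Let $J\ge8$, and let $S'$ be the restriction of $(I-\Pi)S$ to $\ker\Pi$. For a single site and for the $1/2$-pattern, the largest real part $s_*$ of an eigenvalue of $S'$ exceeds $2/15$.

*Proof.* For the $1/2$-pattern, $-S'$ is a cyclic shift of length $J/2$, so $s_*\ge\cos(2\pi/J)$.

For a single site, $\operatorname{tr}S'=0$ and $|S'|\le2$. A closed walk of length three with steps $+1$ and $-2$ visits three consecutive sites and has weight $-1$. There are $J-3$ unobserved triples, so $\operatorname{tr}S'^3=-3(J-3)$. Summing over the eigenvalues $x+iy$, and using $\sum x=0$, we obtain

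$$
3(J-3)=\sum x(3y^2-x^2)\le12\sum_{x>0}x+4\sum_{x<0}|x|=16\sum_{x>0}x\le16(J-1)s_*.
$$

Hence $s_*\ge15/112>2/15$. ∎

## Appendix B. Proofs

### B.1. The linearized filter

Call a sequence of matrices $(M_n)_{n\ge1}$ *regular* if $|M_n|,|M_n^{-1}|\le\Lambda$ and, in the case of a fixed network,

$$
\sum_{j=1}^\ell|HM_{n+j}\cdots M_{n+1}z|\ge\kappa|z|\qquad(n\ge0,\ z\in\mathbb R^J). \tag{B.1}
$$

Letting $v\to u_n$ in (3.6) shows that $(D\Psi_n(u_{n-1}))$ is regular. Shifts and termwise limits of regular sequences are regular.

The *linearized filter* consists of (3.1) and the rule for $H_n$, with

$$
\widehat X_n=\lambda M_nX_{n-1}+W_n,\qquad|X_0|_F\le L.
$$

The next two lemmas concern this filter. They hold uniformly over $X_0$ and over regular sequences.

**Lemma B.1.** Put $\ell_0=\max\{\ell,2J\}$, and fix $T_1>\ell_0$ and $R>0$. Let $\Omega_R$ be the event that $|W_n|,|\Xi_n|\le R$ for all $n\le T_1$. If $L$ is sufficiently large, then almost surely on $\Omega_R$ we have $c_n=1$ for $\ell_0<n\le T_1$.

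*Proof.* We work on $\Omega_R$, with constants independent of $L$. Put $Y_n=(Q_n+I)^{-1}\preceq I$. Almost surely $Q_n$ is invertible, and the Kalman covariance identity gives

$$
G_nQ_nG_n^\top+K_nK_n^\top=(Q_n^{-1}+\Pi_n)^{-1}\preceq(Y_n+\Pi_n)^{-1}.
$$

By (3.1),

$$
X_nX_n^\top\preceq\widetilde X_n\widetilde X_n^\top\preceq2(N+R^2)(Y_n+\Pi_n)^{-1}\preceq CY_n^{-1}. \tag{B.2}
$$

For $n<T_1$, we have $Y_{n+1}^{-1}\preceq C(M_{n+1}X_nX_n^\top M_{n+1}^\top+I)$. Since $Y_n+\Pi_n\preceq2I$, we also have $I\preceq2\Lambda^2M_{n+1}(Y_n+\Pi_n)^{-1}M_{n+1}^\top$. Combining these with (B.2) and inverting gives

$$
M_{n+1}^\top Y_{n+1}M_{n+1}\succeq c\,(Y_n+\Pi_n). \tag{B.3}
$$

*Fixed network.* Let $0\le n\le T_1-\ell-1$ and put $z_j=M_{n+j}\cdots M_{n+1}z$. Iterating (B.3) and using (B.1), we get

$$
z_{\ell+1}^\top Y_{n+\ell+1}z_{\ell+1}\ge c\sum_{j=1}^\ell|Hz_j|^2\ge c|z_{\ell+1}|^2.
$$

Thus $\operatorname{tr}Y_n^{-1}\le C$ for $\ell<n\le T_1$.

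*Targeted observation.* The observed site $i$ maximizes $(Y_n^{-1})_{ii}$. Therefore

$$
\det(Y_n+\Pi_n)=\big(1+(Y_n^{-1})_{ii}\big)\det Y_n\ge J^{-1}\operatorname{tr}(Y_n^{-1})\det Y_n.
$$

Since $Y_1\succeq cL^{-2}I$, taking determinants in (B.3) yields

$$
1\ge\det Y_{2J+1}\ge cL^{-2J}\prod_{n=1}^{2J}\operatorname{tr}Y_n^{-1}.
$$

Hence $\operatorname{tr}Y_n^{-1}\le CL$ for some $n\le2J$. Inequality (B.3) also gives $\operatorname{tr}Y_{n+1}^{-1}\le C\operatorname{tr}Y_n^{-1}$. So $\operatorname{tr}Y_n^{-1}\le CL$ for all $2J\le n\le T_1$.

In both cases, (B.2) gives $|\widetilde X_n|_F^2\le CL\le L^2$ for $\ell_0<n\le T_1$ once $L$ is large. ∎

**Lemma B.2.** Assume (2.4). For every sufficiently large $L$ there is $T\ge\ell$ such that

$$
\mathbb E|G_TM_T\cdots G_1M_1z|^2\le\tfrac18|z|^2\qquad(z\in\mathbb R^J).
$$

*Proof.* Let $z_0=z\ne0$, $z_n=G_nM_nz_{n-1}$ and $\nu_n=\nu(z_n,X_n)$. Suppose first that $X_0$ has rank $J$.

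We follow $\nu$ through one cycle. First, $\nu(M_nz_{n-1},\lambda M_nX_{n-1})=\lambda^{-2}\nu_{n-1}$. Adding $W_n$ row by row amounts to $J$ applications of Lemma A.1(i). Given $\mathcal F_{n-1}$ and $W_n$, the matrices $G_n$ and $K_n$ are fixed, and multiplying both arguments by $G_n$ leaves $\nu$ unchanged. Adding $K_n\Xi_n$ amounts to $N_y$ further applications of Lemma A.1(i). Therefore

$$
\nu_n\le c_n^{-2}\mu_n\nu_{n-1},
$$

where $\mu_n$ is independent of $\mathcal F_{n-1}$ and $\lambda^2\mu_n$ is a product of $J+N_y$ independent copies of $\zeta$. Thus $\mu_n\in L^{5/4}$, and $\vartheta:=\mathbb E\mu_n<1$ by (2.4).

As in (B.2), $|\widetilde X_n|_F^2\le2(N+|\Xi_n|^2)\operatorname{tr}Q_n$. Since $|X_{n-1}|_F\le L$ and $L\ge1$, it follows that

$$
c_n^{-2}\le\gamma_n:=C(1+|W_n|^2)(1+|\Xi_n|^2),
$$

with $C$ independent of $L$. For $L$ as in Lemma B.1 we obtain

$$
\frac{\nu_{T_1}}{\nu_0}\le\prod_{n\le\ell_0}\gamma_n\prod_{n\le T_1}\mu_n+\mathbf 1_{\Omega_R^c}\prod_{n\le T_1}\gamma_n\mu_n.
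$$

For the first term, condition successively and use $\mathbb E[\gamma_n\mu_n\mid\mathcal F_{n-1}]\le\|\gamma_n\|_{L^5}\|\mu_n\|_{L^{5/4}}$. For the second, use Hölder's inequality with exponents $10$, $10$ and $5/4$. This gives

$$
\mathbb E\nu_{T_1}\le\Big(C^{\ell_0}\vartheta^{T_1-\ell_0}+C^{T_1}\,\mathbb P(\Omega_R^c)^{1/10}\Big)\nu_0,
$$

where $C$ is independent of $T_1$, $R$ and $L$. Choose $T_1$, then $R$, so that the bracket is at most $1/2$. Then take $L$ large enough for Lemma B.1.

Now let $X_0$ be arbitrary. Almost surely $X_1$ has rank $J$. Both parts of Lemma A.1 and Hölder's inequality give $\mathbb E\nu_1\le C|z|^2$. We apply the preceding estimate conditionally at the times $1+jT_1$. Since $|z_n|^2\le L^2\nu_n$, we get

$$
\mathbb E|z_{1+jT_1}|^2\le CL^22^{-j}|z|^2.
$$

Take $T=1+jT_1$ with $j$ large. ∎

### B.2. Proof of Lemma 3.2

Take $L$ and $T$ from Lemma B.2. Condition on $\mathcal F_n$ and relabel time $n$ as $0$. Assume $|e_0|\le1$ and $Lr\le1$. Let $\Phi=G_TM_T\cdots G_1M_1$ be formed with the gains of the nonlinear filter.

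Let $\mathcal Z$ denote a polynomial, changing from line to line, in $|W_j|$ and $Z_j$ for $j\le T$. Its coefficients do not depend on the state or on $r$. By (3.3)–(3.5), and since $(x-1)_+\le x^2$,

$$
|e_j|\le\mathcal Z(|e_0|+r),\qquad|e_j-G_jM_je_{j-1}|\le\mathcal Z(|e_0|^2+r)\qquad(1\le j\le T).
$$

Consequently,

$$
|\Phi|\le\mathcal Z,\qquad|e_T-\Phi e_0|\le\mathcal Z(|e_0|^2+r). \tag{B.4}
$$

We claim that $\mathbb E|\Phi z|^2\le1/6$ for all unit vectors $z$ when $|e_0|$ and $r$ are small, uniformly in the starting time, the truth and $X_0$.

If not, take a sequence of counterexamples with $e_0\to0$ and $r\to0$, realized with the same standardized noises. Along a subsequence, $z$, $X_0$ and every $M_j$ converge. By (3.2) and induction on $j$, the matrices $\widehat X_j$, $H_j$, $G_j$ and $X_j$ converge almost surely to those of a linearized filter.

The only possible discontinuity in this induction is the choice of the targeted site. Given the past, the limiting $\widehat X_j$ has a density. Its row of largest norm is therefore almost surely unique, and $H_j$ is eventually constant along the sequence.

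Dominated convergence and Lemma B.2 now give $\lim\mathbb E|\Phi z|^2\le1/8$, a contradiction. This proves the claim. By (B.4),

$$
\mathbb E|e_T|^2\le\tfrac13|e_0|^2+C|e_0|^4+Cr^2,
$$

and it remains to take $\varepsilon_0$ small. ∎

### B.3. Proof of Lemma 3.3

We first establish two one-step statements, both conditional on $\mathcal F_{j-1}$.

**(a)** With probability at least $1/2$, $|e_j-d_j|\le C(\|d_j\|+r)$.

Indeed, $G_jd_j-d_j=-K_jH_jd_j$ and $|H_jd_j|\le\|d_j\|$, so (a) follows from (3.4) and (3.5).

**(b)** For all $\beta,\varepsilon>0$ there is $p'>0$ such that, if $r$ is small and $\|d_j\|\ge\beta$, then $|e_j|\le\varepsilon$ with probability at least $p'$.

To prove (b), write $d=d_j$ and fix a unit vector $w\in\mathbb R^N$. If $\widehat X_j$ were equal to $\sqrt{Ns}\,dw^\top$, we would have $Q_j=s\,dd^\top+a^2I$. For any selection matrix $H$, the corresponding update matrix $G$ would then satisfy

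$$
Gd=\frac{(a^2+1)d-a^2H^\top Hd}{s|Hd|^2+a^2+1}.
$$

Fix $s$ so large that this has norm at most $\varepsilon/4$ whenever $|d|\le2\rho+1$ and $|Hd|\ge\beta/2$. There are finitely many $H$, and for each of them $Gd$ is continuous in $(\widehat X_j,d)$. By compactness, there is $\gamma>0$, independent of $d$, such that

$$
\big|\widehat X_j-\sqrt{Ns}\,dw^\top\big|_F\le\gamma \tag{B.5}
$$

implies $|G_jd|\le\varepsilon/2$, provided that $|H_jd|\ge\beta/2$.

For a fixed network, this proviso holds by assumption. For the targeted observation, (B.5) forces $|H_jd|\ge\|d\|-2\gamma/\sqrt{Ns}$, so it holds once $\gamma$ is small.

By (3.2), the event (B.5) requires $W_j$ to lie in a ball of radius $\gamma$ whose center is uniformly bounded and $\mathcal F_{j-1}$-measurable. Its probability is thus bounded below independently of $r$. On this event $K_j$ is bounded. Since $Z_j$ is independent of $W_j$, (3.4) and (3.5) give (b).

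Now relabel time $n$ as $0$, so that $|e_0|>\varepsilon_0$. Let $j_*$ be the first $j\ge1$ with $\|d_j\|\ge\beta$. The event $\{j_*=j\}$ belongs to $\mathcal F_{j-1}$. Hence, with probability at least $p=\min\{p',1/2\}^T$, the following holds at every step $j\le T$: the outcome in (b) occurs if $j=j_*$, and the outcome in (a) occurs otherwise. We work on this event.

Suppose that $j_*>\ell$. Then $|\overline v_j-\Psi_j(\overline v_{j-1})|\le C(\beta+r)$ for $j\le\ell$. By (2.3), $\Psi_j(\overline v_{j-1})$ lies within $C(\beta+r)$ of $\Psi_{0,j}(\overline v_0)$. So (3.6) gives

$$
\kappa\varepsilon_0\le\sum_{j=1}^\ell\|\Psi_{0,j}(\overline v_0)-u_j\|\le C(\beta+r).
$$

This is impossible if $\beta$ and $r$ are small, and we fix $\beta$ accordingly.

Therefore $j_*\le\ell\le T$ and $|e_{j_*}|\le\varepsilon$. At later steps, (a) gives $|e_j|\le C(|e_{j-1}|+r)$. Thus $|e_T|\le C(\varepsilon+r)$, with $C$ independent of $\varepsilon$. Choose $\varepsilon$, and then $r_0$, so that this is at most $\varepsilon_0/2$. ∎

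### B.4. Proof of Lemma 3.6

Suppose that $Hw$ vanishes on $[t_0,t_0+2T_F]$. We derive a contradiction in each case.

*Case (F1).* Let $\omega\ge1$ and $\psi=\omega t$. The periodic solution of $s'+s=F_1\cos\omega t$ is

$$
s=\omega^{-1}(be^{i\psi}+\bar be^{-i\psi}),\qquad b=\frac{F_1\omega}{2(1+i\omega)},\qquad\frac{|F_1|}4\le|b|\le\frac{|F_1|}2.
$$

Put $x=u-s\mathbf 1$. By (2.2),

$$
x'=\mathcal B(x)-x+F_0\mathbf 1+sSx,\qquad w'=D\mathcal B(x)w+h\mathcal B(w)-w+sSw.
$$

Let $\mathcal X$ denote differentiation along this vector field with $s=0$, and let $\mathcal Y$ denote differentiation along $(Sx,Sw)$. On functions of $(\psi,x,w,h)$,

$$
\frac1\omega\frac d{dt}=\partial_\psi+\sum_{\sigma\in\{-1,0,1\}}e^{i\sigma\psi}D_\sigma,\qquad D_0=\frac{\mathcal X}\omega,\quad D_1=\frac{b\mathcal Y}{\omega^2},\quad D_{-1}=\frac{\bar b\mathcal Y}{\omega^2}.
$$

For a polynomial $p$ in one variable and a polynomial $g(x,w,h)$, this yields the finite expansion

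$$
p\Big(\frac1\omega\frac d{dt}\Big)g=\sum_{n\ge0}\ \sum_{\sigma_1,\dots,\sigma_n}p[ij_0,\dots,ij_n]\,e^{ij_n\psi}D_{\sigma_n}\cdots D_{\sigma_1}g. \tag{B.6}
$$

Here $j_0=0$, $j_l=\sigma_1+\dots+\sigma_l$, and $p[\cdots]$ is the divided difference. To check (B.6), expand the operator for $p(z)=z^d$. The coefficient that appears is the complete homogeneous symmetric polynomial of degree $d-n$ in $ij_0,\dots,ij_n$, which is this divided difference.

For $1\le k<J$, take $g=Hw$ and

$$
p(z)=\prod_{j=-k}^{k-1}(z-ij)^{2k+1}.
$$

A term of (B.6) with $n_0$ zero steps and $n_1$ nonzero steps carries the factor $\omega^{-n_0-2n_1}$. Consider the terms with $n_0+2n_1\le2k$. Each has at most $2k+1$ nodes, and all its indices $j_l$ lie in $[-k,k]$.

If no $j_l$ equals $k$, every node is a zero of $p$ of order $2k+1$, and the divided difference vanishes. The only other term has $n=k$ and $\sigma_1=\dots=\sigma_k=1$. Its coefficient is $p(ik)/(i^kk!)\ne0$, and $\mathcal Y^kHw=HS^kw$. Evaluating (B.6) at $t_0$ gives

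$$
0=\omega^{-2k}\Big(\frac{p(ik)}{i^kk!}\,b^ke^{ik\psi}HS^kw(t_0)+O(\omega^{-1})\Big).
$$

The remainder is uniform, because $(x,w,h)$ is bounded at $t_0$ independently of $\omega$. Hence $|HS^kw(t_0)|\le C/\omega$ for $0\le k<J$. For large $\omega$, this contradicts Lemma A.2 and $|w(t_0)|=1$.

*Case (F2).* Let $f_0,f_1,\dots$ be indeterminates, and put $\Bbbk=\mathbb Q(f_0,f_1,\dots)$. On the polynomial ring $\Bbbk[u,w,h]$, define a derivation $\mathcal D$ by

$$
\mathcal Df_i=f_{i+1},\quad\mathcal Dh=0,\quad\mathcal Du=\mathcal B(u)-u+f_0\mathbf 1,\quad\mathcal Dw=D\mathcal B(u)w+h\mathcal B(w)-w.
$$

Let $\mathfrak a$ be the ideal generated by the components of $\mathcal D^nHw$ for $n\ge0$. We claim that each $w^j$ lies in the radical of $\mathfrak a$.

In a commutative $\mathbb Q$-algebra with a derivation, the radical of an ideal stable under the derivation is the intersection of the stable prime ideals containing it [17, Chapters I–II]. Let $\mathfrak p\supset\mathfrak a$ be such a prime, and let $\mathbb L$ be the fraction field of $\Bbbk[u,w,h]/\mathfrak p$. Then $\mathcal D$ acts on $\mathbb L$, and we must show that $w=0$ in $\mathbb L$.

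Choose a transcendence basis of $\mathbb L$ over $\Bbbk$ among the coordinates of $(u,w,h)$. For some $n$, all these coordinates are algebraic over the field generated by this basis and $f_0,\dots,f_{n-1}$. It follows that $f_n,f_{n+1},\dots$ are algebraically independent over $\mathbb Q(u,w,h,f_0,\dots,f_{n-1})$. They also generate $\mathbb L$ over this field. So, for $i=n$, there is a derivation $\partial_i$ of $\mathbb L$ with

$$
\partial_if_i=1,\qquad\partial_if_j=0\quad(j\ne i),\qquad\partial_iu=\partial_iw=0,\qquad\partial_ih=0. \tag{B.7}
$$

If $i\ge1$ and $\partial_i$ satisfies (B.7), then $\partial_i\mathcal D-\mathcal D\partial_i$ satisfies (B.7) with $i-1$ in place of $i$. Hence $\partial_0$ exists. The derivation $\mathcal T=\partial_0\mathcal D-\mathcal D\partial_0$ satisfies $\mathcal Tu=\mathbf 1$, $\mathcal Tw=0$ and $\mathcal Th=0$. By (2.2),

$$
\mathcal T\mathcal Dw=D\mathcal B(\mathbf 1)w=Sw.
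$$

Applying $\mathcal T\mathcal D$ repeatedly to $Hw=0$ gives $HS^kw=0$ for every $k$. Lemma A.2 yields $w=0$, which proves the claim.

After clearing denominators, we obtain a nonzero polynomial $\mathcal P(f_0,f_1,\dots)$ and an integer $q\ge1$ with the following property. Each $\mathcal P\cdot(w^j)^q$ is a finite combination of components of the $\mathcal D^nHw$, with coefficients polynomial in all the variables.

Substitute the given solution and $f_i=F^{(i)}(t)$. By (F2) and periodicity, $\mathcal P\ne0$ at some time in $(t_0,t_0+2T_F)$, so $w=0$ at that time. But (3.8) is a homogeneous linear equation for $w$ with bounded coefficients, and $w(t_0)\ne0$. This is a contradiction. ∎

### B.5. Proof of Lemma 3.8

The true solution is $\chi(t)\mathbf 1$, where $\chi'=F-\chi$ and $15/2\le\chi\le\sup F$. By (2.2), $M_n=\exp(\tau(\chi_nS-I))$, where $\chi_n$ is the average of $\chi$ over the $n$th interval.

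Split $\ker\Pi=E_1\oplus E_2$ into real spectral subspaces of $S'$, with $E_1$ corresponding to the eigenvalues of real part $s_*$. By Lemma A.3, we can choose $\epsilon>0$ so that $\frac{15}2(s_*-\epsilon)>1$ and the eigenvalues on $E_2$ have real part at most $s_*-3\epsilon$. Choose inner products on $E_1$ and $E_2$ such that

$$
\langle S'x,x\rangle_1\ge(s_*-\epsilon)|x|_1^2\ \text{ on }E_1,\qquad\langle S'x,x\rangle_2\le(s_*-2\epsilon)|x|_2^2\ \text{ on }E_2.
$$

Extend $|\cdot|_1$ and $|\cdot|_2$ to seminorms using $\mathbb R^J=\operatorname{ran}\Pi\oplus E_1\oplus E_2$. Define

$$
\mathcal K=\{x:\ |\Pi x|\le\sqrt\tau\,|x|_1,\ |x|_2\le|x|_1\}.
$$

Then $|x|\le C|x|_1$ on $\mathcal K$, and any nonzero $x_*\in E_1$ is an interior point.

Put $g_n=\chi_n(s_*-\epsilon)-1$, which is bounded below by a positive constant. Let $x\in\mathcal K$ with $|x|_1=1$, and let $x'=G_nM_nx$. The matrix $G_n$ leaves the $E_1$ and $E_2$ components unchanged. Expanding $M_n$ to first order in $\tau$, we obtain

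$$
|x'|_1\ge1+\tau g_n-C\tau^{3/2},\qquad|x'|_2\le1+\tau(g_n-7\epsilon)+C\tau^{3/2},\qquad|\Pi x'|\le\frac{\sqrt\tau+C\tau}{1+a^2},
$$

with $C$ independent of $\tau$.

Fix $\tau$ small. Since $a>0$, the inequalities $|x'|_1>1$, $|x'|_2<|x'|_1$ and $|\Pi x'|<\sqrt\tau\,|x'|_1$ hold with margins that are uniform in $n$, $x$ and the gain. They persist under perturbations of $x'$ of sufficiently small norm. The lemma follows by homogeneity. ∎
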